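# Convergence Limits for the Accuracy-Privacy Trade-off of Inference as Service

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin and Lai design privacy-preserving mappings by maximizing $I(S;U)$ minus a multiple of an $f$-divergence leakage. They prove that the objective values of their algorithm converge, and leave the rate open. We show how little can be added to this guarantee, even when the inner loop is solved exactly. For each of their four privacy measures, every sufficiently small trade-off parameter and every $n$, we construct a source with $4n+2$ data symbols, two outputs and $2^{O(n^2)}$ labels. From almost every start near a strict local maximizer, the error in the mapping after $t$ iterations is of exact order $t^{-1/(2^{n+1}-2)}$. For mutual information leakage and any trade-off parameter in $(0,1)$, the same rate occurs at a global maximizer with all alphabets polynomial in $n$. This also holds for the classical information bottleneck iteration. Finally, after a suitable, arbitrarily small $C^2$ change of $f$ that preserves the assumptions of Jin and Lai, the mappings can fail to converge from an open set of starts.**

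## I. Introduction

Devices with little computing power often leave inference to a server. To limit what the server learns, a device can send a randomized version $U$ of its data $Y$, from which the server estimates a label $S$. Jin and Lai [1] choose this mapping by maximizing $I(S;U)$ minus a weighted leakage defined by a convex function $f$. Their algorithm has an outer loop that updates $P_{S|U}$ and an inner ADMM loop that updates the mapping. They show that the objective values converge, and list a convergence rate and weaker assumptions on $f$ as future work.

This paper studies how far that analysis can be strengthened. We let the inner loop solve its subproblem exactly, so our lower bounds cannot be removed by tuning ADMM. For analytic $f$, a standard argument shows that $P_{S|U}$ converges at a rate $O(t^{-\alpha})$, with $\alpha>0$ depending on the instance. We show that no $\alpha$ works for all instances, and that analyticity cannot be replaced by infinite differentiability.

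For the first claim, we construct sources whose objective has an extremely flat maximum. Theorem 1 covers mutual information and the Jensen-Shannon, Le Cam and squared Hellinger divergences. For a small fixed trade-off parameter, it gives an exponent exponentially small in $|\mathcal Y|$, using two outputs and a large label alphabet. Theorem 2 treats mutual information and gives an exponent of order $2^{-n}$ at a global optimum, with all alphabets polynomial in $n$. In both cases almost every nearby start is slow.

For the second claim, we modify $f$ so that the iterates must pass through infinitely many gates placed on alternating sides. The objective values converge, but the mappings oscillate forever (Theorem 3). A simpler modification makes the objective values converge as slowly as one wishes (Proposition 2).

Several lines of work are related. With mutual information leakage, the problem is the information bottleneck [2], recently shown to be NP-hard [3]. Hardness does not determine how fast an iteration converges once it is near a solution. A recent analysis of a generalized bottleneck iteration [4], like [1], concerns objective values. The closest work on slow convergence is that of Agmon et al. [5], who show that such iterations slow down near critical values of the trade-off parameter. Polynomially slow convergence is also known for EM on overspecified Gaussian mixtures [6]. Non-convergent descent trajectories [7] and Bregman iterations [8] are known when the multivariate objective can be designed freely. Here we may choose only a finite source and a function of one variable. To our knowledge, neither exponentially small exponents nor non-convergence with uniquely defined updates had been shown for this problem.

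We use three ideas from elsewhere. Repeated squaring is the classical source of exponentially large Łojasiewicz exponents [9]. The link between the bottleneck and multinomial mixtures is due to Slonim and Weiss [10]. The reduction of a tensor decomposition to finding rank-one matrices in a subspace appears in [11].

Section II states the problem. Section III presents the results, Section IV gives examples, and Section V concludes. Proofs are in the appendices.

## II. Problem formulation

A *source* is a joint distribution of $(S,Y)$ on finite alphabets with positive marginals. The mapping $K=P_{U|Y}$ ranges over the polytope $\mathcal K$ of stochastic matrices with entries at least $\epsilon>0$, and $S\to Y\to U$ is a Markov chain. Logarithms are natural. Put $g(\ell)=\ell f(1/\ell)$ and $L_{yu}=p(u|y)/p(u)$. The objective of [1] is

$$\mathcal F=A-B,\qquad A(K)=I(S;U),\qquad B(K)=\beta\sum_{y,u}p(y)p(u)\,g(L_{yu}). \tag{1}$$

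It is assumed in [1] that $f$ is strictly convex and twice differentiable with a Lipschitz derivative. As in the examples of [1], the last condition is imposed on $[\epsilon,1/\epsilon]$. We call $f$ *smooth* if it is $C^\infty$ on $(0,\infty)$ and $f''>0$. A smooth $f$ satisfies all these assumptions, and $g''(\ell)=\ell^{-3}f''(1/\ell)>0$.

Both $A$ and $B$ are convex, the latter because it is a sum of perspectives of $g$. Let $Q_t=P_{S|U}$ be the decoder induced by $K_t$. With $Q_t$ fixed, the inner problem [1, (11)] is therefore a concave maximization, and each of its stationary points is a global maximizer. The algorithm with an exact inner loop is

$$K_{t+1}\in\arg\max_{K\in\mathcal K}\Big\{\sum_{s,y,u}p(s,y)K(u|y)\log Q_t(s|u)-B(K)\Big\}. \tag{2}$$

Up to a constant, the sum in (2) equals $\langle\nabla A(K_t),K\rangle$. The values $\mathcal F(K_t)$ increase to a limit $\mathcal F_\infty$. In [1], the iteration stops once $\|Q_t-Q_{t-1}\|\le\eta$.

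Gradients, open sets and Lebesgue measure refer to the affine hull of $\mathcal K$. We write $a\asymp b$ if $a/b$ lies between two positive constants. Constants may depend on the instance.

## III. Convergence Analysis

### A. An Upper Bound for Analytic $f$

We first record the benchmark for our lower bounds. It follows by the standard Łojasiewicz method [12], [13].

*Proposition 1:* If $f$ is convex and real analytic, then for every sequence satisfying (2) there are $Q_\infty$ and $\alpha>0$ with

$$\|Q_t-Q_\infty\|=O(t^{-\alpha}),\qquad \mathcal F_\infty-\mathcal F(K_t)=O(t^{-1-2\alpha}).$$

*Proof:* See Appendix A. ∎

### B. Exponentially Small Convergence Exponents

Call a mapping *regular* if its entries exceed $\epsilon$ and its columns $K(u|\cdot)$ are linearly independent. Our examples all take place near regular stationary points, where there are no ties to break.

*Lemma 1:* Let $f$ be smooth and let $K^*$ be a regular stationary point of $\mathcal F$. For $K$ near $K^*$, the update $K^+$ in (2) is unique, depends smoothly on $K$, and satisfies

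$$K^+-K=M(K)\nabla\mathcal F(K),\qquad \mathcal F(K^+)-\mathcal F(K)\ge c\|\nabla\mathcal F(K)\|^2. \tag{3}$$

Here $c>0$, and $M$ is smooth, symmetric and positive definite. The Jacobian of the update at $K^*$ has nonnegative eigenvalues.

*Proof:* See Appendix B. ∎

For even $k\ge4$, call a regular $K^*$ a *maximizer of order $k$* if $\nabla^2\mathcal F(K^*)$ has a one-dimensional kernel and

$$0<\liminf_{K\to K^*}\frac{\mathcal F(K^*)-\mathcal F(K)}{\|K-K^*\|^k}<\infty. \tag{4}$$

Such a point is a strict local maximizer.

*Lemma 2:* Let $f$ be smooth and let $K^*$ be a maximizer of order $k$, with decoder $Q^*$. For almost every $K_0$ in a neighborhood of $K^*$, as $t\to\infty$,

$$\|K_t-K^*\|\asymp\|Q_t-Q^*\|\asymp t^{-1/(k-2)},\qquad \mathcal F(K^*)-\mathcal F(K_t)\asymp t^{-k/(k-2)}. \tag{5}$$

As $\eta\to0$, the stopping rule returns a mapping at distance $\asymp\eta^{1/(k-1)}$ from $K^*$.

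*Proof:* See Appendix C. ∎

The next two theorems show that $k$ can be exponentially large.

*Theorem 1:* Let $f$ be smooth with $g^{(4)}(1)>0$. There is $\beta_0>0$, depending only on $f$, with the following property. For all $0<\beta\le\beta_0$, $\epsilon\le1/4$ and $n\ge1$, there is a source with

$$|\mathcal Y|=4n+2,\qquad |\mathcal S|=2^{O(n^2)}$$

for which (1), with $|\mathcal U|=2$, has a maximizer $K^*$ of order $2^{n+1}$. Hence $\|K_t-K^*\|\asymp t^{-1/(2^{n+1}-2)}$ from almost every start near $K^*$.

*Proof:* See Appendix D. ∎

The many labels in Theorem 1 serve to adjust Taylor coefficients. For mutual information, an exact identity makes them unnecessary.

*Theorem 2:* Let $f=-\log$, $0<\beta<1$ and $n\ge1$. Put $r=(n^2+5n+8)/2$ and let $\epsilon\le1/(2r)$. There is a source with

$$|\mathcal Y|=(n+3)^2r,\qquad |\mathcal S|=O(n^4)$$

for which (1), with $|\mathcal U|=r$, has a global maximizer $K^*$ of order $2^{n+1}$. Hence $\|K_t-K^*\|\asymp t^{-1/(2^{n+1}-2)}$ from almost every start near $K^*$.

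*Proof:* See Appendix E. ∎

### C. Failure of Convergence for Smooth $f$

We now show that both conclusions of Proposition 1 can fail under the assumptions of [1].

*Theorem 3:* Let $f_0$ be smooth, $0<\beta f_0''(1)<1$ and $\epsilon\le1/4$. Let $Y$ be uniform on eight symbols and let $|\mathcal U|=3$. Let $S$ equal $Y$ with probability $\beta f_0''(1)$ and be an erasure otherwise. There are a smooth $f$ and a nonempty open set of starts from which every update is unique, but neither $K_t$ nor $Q_t$ converges.

The function $f$ can be chosen to equal $f_0$ outside an arbitrarily small neighborhood of $1$ and to be arbitrarily close to $f_0$ in $C^2$. If $f_0=-\log$, it can be chosen arbitrarily close in $C^m$, for any given $m$.

*Proof:* See Appendix F. ∎

*Proposition 2:* Let $f_0,\beta,\epsilon$ be as in Theorem 3, and let $r_t\to0$. There are a smooth $f$, arbitrarily close to $f_0$ in the same sense, an instance with $|\mathcal Y|=|\mathcal U|=2$, and a start such that $\mathcal F_\infty-\mathcal F(K_t)\ge r_t$ for all large $t$.

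*Proof:* See Appendix G. ∎

## IV. Examples

### A. Examples of $f$

The four privacy measures in [1] are smooth and analytic, and all satisfy the hypothesis of Theorem 1.

| Privacy measure | $g''(\ell)$ | $g^{(4)}(1)$ |
|---|---|---|
| Mutual information | $1/\ell$ | $2$ |
| Jensen-Shannon | $1/(\ell(1+\ell))$ | $7/4$ |
| Le Cam | $4/(1+\ell)^3$ | $3/2$ |
| Squared Hellinger | $\ell^{-3/2}/2$ | $15/8$ |

For each of them, Proposition 1 gives an objective gap of $o(1/t)$. By Theorem 1, no bound $O(t^{-1-c})$ with fixed $c>0$ holds on all instances, even if its constant may depend on the instance.

With $|\mathcal Y|=10$, the data alphabet size in the experiments of [1], Theorem 1 gives a mapping error of order $t^{-1/6}$. With $|\mathcal Y|=42$, reaching distance $\delta$ from the limit takes $\asymp\delta^{-2046}$ iterations as $\delta\to0$.

### B. The Classical Bottleneck Iteration

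For $f=-\log$, the iteration of [2] is

$$K^+(u|y)\propto p(u)\exp\big(-D_{KL}[P_{S|y}\,\|\,P_{S|u}]/\beta\big).$$

It solves $\nabla\tilde B(K^+)=\nabla\tilde A(K)$, where $\tilde A=A-\beta H(U)$ and $\tilde B=-\beta H(U|Y)$. We have $\mathcal F=\tilde A-\tilde B$, with $\tilde A$ convex and $\nabla^2\tilde B$ positive definite. Appendices B and C use only these properties to estimate $K_t$ and $\mathcal F(K_t)$. Their rates in (5) therefore hold for this iteration too, on the mutual information instances of Theorems 1 and 2.

## V. Conclusion

Under the assumptions of [1], convergence of the objective values cannot be strengthened to convergence of the mappings, and it admits no general rate. For the four standard privacy measures the decoders converge polynomially, but the exponent can be exponentially small in $|\mathcal Y|$.

Our lower bounds are local and asymptotic, and they concern specially constructed instances. We have not determined the exact worst exponent for given alphabet sizes. It also remains open whether polynomially many labels suffice in Theorem 1 for the three measures other than mutual information.

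## Appendix A: Proof of Proposition 1

Let $e_t=\mathcal F_\infty-\mathcal F(K_t)$ and $d_t=\|Q_{t+1}-Q_t\|$. By (2) and Pinsker's inequality,

$$\begin{aligned}e_t-e_{t+1}&\ge A(K_{t+1})-A(K_t)-\langle\nabla A(K_t),K_{t+1}-K_t\rangle\\&=\sum_up_{t+1}(u)D_{KL}[Q_{t+1}(\cdot|u)\,\|\,Q_t(\cdot|u)]\ge\tfrac{\epsilon}{2}d_t^2.\end{aligned}$$

Let $N(K)$ be the normal cone of $\mathcal K$ at $K$. Optimality in (2) gives $\nabla A(K_t)-\nabla B(K_{t+1})\in N(K_{t+1})$. Since $Q(s|u)\ge\epsilon p(s)$, the gradient $\nabla A$ is a Lipschitz function of $Q$. Hence $\operatorname{dist}(\nabla\mathcal F(K_{t+1}),N(K_{t+1}))\le Cd_t$.

We use the Łojasiewicz inequality of [14] in the following form. If $\mathcal F$ is analytic near a compact polytope, then near any level set $\{\mathcal F=\mathcal F_\infty\}$ in the polytope,

$$|\mathcal F-\mathcal F_\infty|^\theta\le C\operatorname{dist}(\nabla\mathcal F,N)$$

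for some $C$ and some $\theta\in(1/2,1)$.

Thus $e_t\ge e_{t+1}+ce_{t+1}^{2\theta}$ for large $t$. Comparison with a large multiple of $t^{-1/(2\theta-1)}$ gives $e_t=O(t^{-1-2\alpha})$, where $1+2\alpha=1/(2\theta-1)$. By Cauchy-Schwarz, $\sum_{t\le j<2t}d_j=O(\sqrt{te_t})=O(t^{-\alpha})$. Summing over dyadic blocks completes the proof.

## Appendix B: Proof of Lemma 1

The second derivative of $B$ in a direction $\dot K$ is

$$\beta\sum_{y,u}\frac{p(y)\,g''(L_{yu})}{p(u)}\big(\dot K(u|y)-L_{yu}\dot p(u)\big)^2. \tag{6}$$

It vanishes only if $\dot K(u|\cdot)=c_uK(u|\cdot)$ for all $u$. Since $\sum_u\dot K(u|\cdot)=0$, regularity forces $c_u=0$. Hence $\nabla^2B(K^*)$ is positive definite.

By the inverse function theorem, $\nabla B(K^+)=\nabla A(K)$ has a smooth solution near $K^*$. It is a strict local maximizer of the concave problem (2), hence its unique maximizer. The first part of (3) holds with $M^{-1}$ equal to the average of $\nabla^2B$ over the segment $[K,K^+]$. Convexity of $A$ gives

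$$\mathcal F(K^+)-\mathcal F(K)\ge B(K)-B(K^+)-\langle\nabla B(K^+),K-K^+\rangle\ge c'\|K^+-K\|^2,$$

which proves the second part. The Jacobian at $K^*$ is $(\nabla^2B)^{-1}\nabla^2A$, whose eigenvalues are nonnegative.

## Appendix C: Proof of Lemma 2

Let $E=\mathcal F(K^*)-\mathcal F$. The Morse lemma with a parameter gives smooth coordinates $(\tau,v)$ centered at $K^*$, with $\tau$ scalar, in which $E=|v|^2+e(\tau)$. By (4), $e$ vanishes to order exactly $k$, with positive leading coefficient. After reparametrizing $\tau$, we have $E=|v|^2+\tau^k$.

In these coordinates, (3) becomes

$$\tau^+=\tau-kM_{11}\tau^{k-1}-2M_{12}v,\qquad v^+=(I-2M_{22})v-kM_{21}\tau^{k-1}, \tag{7}$$

where $M$ is smooth and $M(0)$ is symmetric positive definite. By Lemma 1, the symmetric matrix $I-2M_{22}(0)$ has its spectrum in $[0,1)$. Thus, near the origin,

$$|v^+|\le\lambda|v|+C|\tau|^{k-1},\qquad \lambda<1.$$

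By (3), trajectories that start near the origin stay near it and have $\nabla E\to0$. They therefore converge to it.

Choose $C_1$ with $\lambda_1=\lambda+C/C_1<1$, and set

$$\mathcal R=\{\tau\ne0,\ |v|\le C_1|\tau|^{k-1}\}.$$

In $\mathcal R$ we have $\tau^+=\tau(1+O(\tau^{k-2}))$ and $|v^+|\le\lambda_1C_1|\tau|^{k-1}$. So $\mathcal R$ is forward invariant near the origin.

Call a start exceptional if its trajectory never enters $\mathcal R$. Along such a trajectory, $|v^+|\le\lambda_1|v|$ and the steps are $O(|v|)$. Its distance to the origin is therefore $O(\lambda_1^t)$.

Fix $\lambda_2\in(\lambda_1,1)$. Choose a small $\kappa>0$ and then a small neighborhood of the origin. By the form of the Jacobian of (7), if the difference of two points satisfies $|\Delta v|\le\kappa|\Delta\tau|$, then

$$|\Delta\tau^+|\ge\lambda_2|\Delta\tau|,\qquad |\Delta v^+|\le\kappa\lambda_2|\Delta\tau|.$$

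The condition is thus preserved, and the two trajectories stay at distance at least $\lambda_2^t|\Delta\tau_0|$. Consequently each line parallel to the $\tau$ axis contains at most one exceptional start. By Fubini's theorem, the exceptional starts form a null set.

For a trajectory in $\mathcal R$, the ratio $w_t=v_t/\tau_t^{k-1}$ is bounded and satisfies

$$w_{t+1}=(I-2M_{22})w_t-kM_{21}+o(1),$$

with $M$ now evaluated at the origin. Hence $w_t\to-\frac k2M_{22}^{-1}M_{21}$, and

$$\tau_{t+1}=\tau_t-(c_0+o(1))\tau_t^{k-1},\qquad c_0=k(M_{11}-M_{12}M_{22}^{-1}M_{21})>0.$$

The increments of $\tau_t^{-(k-2)}$ therefore tend to $(k-2)c_0$. This proves (5) for $K_t$ and $\mathcal F(K_t)$, and gives $\|K_{t+1}-K_t\|\asymp\|K_t-K^*\|^{k-1}$.

Finally, $Q_t$ is a Lipschitz function of $K_t$, and $K_{t+1}$ is a Lipschitz function of $Q_t$. The errors and steps of $Q_t$ thus have the same orders as those of $K_t$. The remaining claims follow.

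## Appendix D: Proof of Theorem 1

Put $k=2^{n+1}$. Write $K(\pm|y)=(1\pm z_y)/2$ and $m=\mathbb Ez_Y$. Define

$$\Phi(z)=\tfrac12[(1+z)\log(1+z)+(1-z)\log(1-z)],\qquad \Psi(z)=\tfrac12[g(1+z)+g(1-z)].$$

Then $A=\mathbb E\Phi(\mathbb E[z_Y|S])-\Phi(m)$, and $B=\beta\,\mathbb E\Psi(z_Y)$ when $m=0$. Since $\Phi''(z)=1/(1-z^2)$, every derivative of $\Phi$ is positive on $(0,1)$.

*1) Constants.* We have $a\Psi''(a)-\Psi'(a)=\frac13g^{(4)}(1)a^3+O(a^5)$ and $\Psi'''(0)=0$. We may therefore choose a small $a\in(0,1/2)$, and then a small $\rho\in(0,1/2)$, such that

$$\frac{\rho\,\Phi''(\rho a)}{\Phi'(\rho a)}\Psi'<\Psi'',\qquad \Psi^{(4)}>2\rho^2\Psi''+\frac{3(\Psi''')^2}{\Psi''}. \tag{8}$$

Here and below, derivatives of $\Psi$ are evaluated at $a$. Set $\lambda=\beta\Psi'/(\rho\Phi'(\rho a))$. The first inequality says that $\Gamma:=\lambda\rho^2\Phi''(\rho a)<\beta\Psi''$. Choose $\beta_0$ so that $\lambda+\beta\Psi''/\rho^2<1$ for $\beta\le\beta_0$.

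*2) The source.* Let $Y=(\sigma,J)$, where $\sigma$ is a uniform sign and $J\in\{-n,\dots,n\}$ is independent of it. Each nonzero value of $J$ has a small probability $\omega$.

For small $\nu>0$, let $V=\nu\{-k,\dots,k\}^n$. Regard $v\in V$ as an odd function of $J$, with $v(\pm j)=\pm v_j$. Let $\Lambda_+$ and $\Lambda_-$ be mean-zero distributions on $V$, both uniform for now. The label has one of three types, and the type is part of the label.

- With probability $\lambda$, it is $(\sigma',v)\in\{\pm1\}\times V$, drawn with probability $\frac12(1+\rho\sigma\sigma'+v(J))\Lambda_{\sigma'}(v)$.
- With probability $\kappa$, chosen below, it is a symbol that equals $J$ with probability $\rho$ and is an independent copy of $J$ otherwise.
- Otherwise it is an erasure.

Thus $|\mathcal S|=2(2k+1)^n+2n+2$. Write $z_Y=\zeta(J)+\sigma b(J)$, so that $m=\mathbb E\zeta$. Put $\bar b=\mathbb Eb$ and $\xi_j=(\zeta(j)-\zeta(-j))/2$. Then

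$$A=\lambda\,\mathbb E\Phi(m+\rho\sigma'\bar b+2\omega\,v\cdot\xi)+\kappa\,\mathbb E\Phi(m+\rho(\zeta-m))-(\lambda+\kappa)\Phi(m). \tag{9}$$

Let $K^*$ be given by $\zeta=0$ and $b=a$. It is regular. By the choice of $\lambda$ and the evenness of $B$ in $\zeta$, it is stationary for all mean-zero $\Lambda_\pm$.

*3) The Hessian.* For uniform $\Lambda_\pm$, the objective is even in $\zeta$ and invariant under each swap $j\leftrightarrow-j$. Put $h=b-a$ and $\mu=2\omega\lambda\Phi''(\rho a)\mathbb Ev_1^2$. By (6), (9) and the identity $\Phi''(z)-1=z^2\Phi''(z)$, the Hessian form of $\mathcal F$ at $K^*$ is

$$\Gamma(\mathbb Eh)^2-\beta\Psi''\,\mathbb Eh^2+a^2(\Gamma-\beta\Psi'')m^2+(\kappa\rho^2-\beta\Psi'')\operatorname{Var}\zeta+\mu\,\mathbb E\zeta_{\rm odd}^2.$$

Set $\kappa=(\beta\Psi''-\mu)/\rho^2$, which is positive for small $\nu$. The form is then negative semidefinite. Its kernel consists exactly of the directions with $h=0$ and $\zeta$ odd, which are parametrized by $\xi$.

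For small $\xi$, let $G(\xi)$ be the local maximum of $\mathcal F-\mathcal F(K^*)$ over $b$ and the even part of $\zeta$. By the implicit function theorem, the maximizer is locally unique and smooth. The function $G$ is even in each $\xi_j$ and is $O(|\xi|^4)$.

*4) The quartic term.* The symmetry $z(\sigma,J)\mapsto-z(-\sigma,-J)$ fixes $\xi$. The maximizer therefore has $\zeta$ odd and $b$ even. On that subspace,

$$\mathcal F=\lambda\,\mathbb E\Phi(\rho\bar b+2\omega\,v\cdot\xi)+\kappa\,\mathbb E\Phi(\rho\zeta)-\tfrac\beta2\mathbb E[\Psi(b+\zeta)+\Psi(b-\zeta)].$$

Its Hessian in $b$ at $K^*$ is negative definite and independent of $\nu$. As $\nu\to0$, the quartic Taylor term of $G$ therefore tends to

$$\max_h\Big\{\tfrac\Gamma2(\mathbb Eh)^2-\tfrac\beta2\Psi''\,\mathbb Eh^2-\tfrac\beta2\Psi'''\,\mathbb E[h\zeta^2]\Big\}-\tfrac\beta{24}(\Psi^{(4)}-2\rho^2\Psi'')\,\mathbb E\zeta^4.$$

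Maximizing separately over the mean and the centered part of $h$ gives $-c_1\mathbb E\zeta^4+c_2(\mathbb E\zeta^2)^2$. The constants do not depend on $\omega$, and by (8),

$$c_1=\tfrac{\beta}{24}\big(\Psi^{(4)}-2\rho^2\Psi''-3(\Psi''')^2/\Psi''\big)>0.$$

This limit equals $-2c_1\omega\sum_j\xi_j^4+4c_2\omega^2(\sum_j\xi_j^2)^2$. For small $\omega$, it is a negative definite quadratic form in $(\xi_1^2,\dots,\xi_n^2)$. Fix such an $\omega$, and then a small $\nu$. The Taylor polynomial of $G$ of degree $k$ can now be written as

$$-\sum_{i,j}C_{ij}(\xi)\,\xi_i^2\xi_j^2,$$

where $C$ is a symmetric polynomial matrix and $C(0)$ is positive definite.

*5) Adjusting the Taylor polynomial.* Let $\Lambda_+$ vary among mean-zero distributions near the uniform one. The Taylor terms of $G$ of degrees $2,\dots,k$ depend smoothly on $\Lambda_+$. We claim that the derivative of this map is onto.

By the envelope theorem, the derivative of $G$ in a direction $\dot\Lambda$ is

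$$\frac\lambda2\sum_v\dot\Lambda(v)\,\Phi\big(\rho\bar b(\xi)+2\omega\,v\cdot\xi\big).$$

Monomials of degree at most $k$ are linearly independent on $V$. So, for $2\le d\le k$, we can make all moments of $\dot\Lambda$ below degree $d$ vanish and prescribe those of degree $d$. The derivative is then

$$\frac{\lambda(2\omega)^d\,\Phi^{(d)}(\rho a)}{2\,d!}\sum_v\dot\Lambda(v)(v\cdot\xi)^d+O(|\xi|^{d+1}).$$

Its leading term is an arbitrary form of degree $d$. The claim follows by triangularity. By the submersion theorem, every sufficiently small change of these Taylor terms is realized by a source.

*6) Repeated squaring.* Put $r_j=\xi_j^2-\delta\xi_{j+1}$, with $\xi_{n+1}=0$. For small $\delta>0$, step 5 gives a source with

$$G(\xi)=-\sum_{i,j}C_{ij}(\xi)\,r_ir_j+O(|\xi|^{k+1}).$$

The functions $\tau=\xi_1$ and $r'=(r_1,\dots,r_{n-1})$ are local coordinates, and $r_n=c\,\tau^{2^n}+O(|r'|)$ with $c>0$. Hence $-G\asymp|r'|^2+\tau^k$. The Hessian remains negative definite in the variables that were maximized out. Thus $K^*$ is a maximizer of order $k$, and Lemma 2 applies.

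## Appendix E: Proof of Theorem 2

*1) A system of quadrics.* In the variables $(x_1,\dots,x_n,a,b)$, with $x_{n+1}=0$, define

$$h_j=x_j^2-x_{j+1}-3a\quad(j\le n),\qquad h_{n+1}=b-a^2,\qquad h_{n+2}=(b-3a)(b-3a+2).$$

Let $Z$ be their real zero set. The last two equations force $a\in\{0,1,2,3\}$. For $a=0$, the only solution is the origin. For each other value of $a$, the recursion $x_j=\pm\sqrt{3a+x_{j+1}}$ gives $2^n$ solutions, all with $0<|x_j|<3a$. The Jacobian of $h=(h_1,\dots,h_{n+2})$ is nonsingular at these solutions.

We claim that every polynomial of degree at most two that vanishes on $Z$ is a linear combination of the $h_j$. Subtract multiples of $h_1,\dots,h_n$ to make it multilinear in $x$. For fixed $a\in\{1,2,3\}$, a multilinear polynomial vanishing on all $2^n$ solutions is zero. This follows by changing the sign of $x_1$ and using induction on $n$.

The coefficient of each nonconstant monomial in $x$ is affine in $(a,b)$ and vanishes at three points of the parabola $b=a^2$. It is therefore zero. What remains is a polynomial in $(a,b)$ whose restriction to the parabola is a multiple of $a(a-1)(a-2)(a-3)$. It is thus a combination of $h_{n+1}$ and $h_{n+2}$, which proves the claim.

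*2) The source.* Identify $\mathbb R^{n+2}$ affinely with $\{q\in\mathbb R^{n+3}:\sum_iq_i=1\}$, placing $Z$ close to the uniform distribution. Polynomials of degree at most two then correspond to linear functionals on symmetric matrices, evaluated at $q\otimes q$. Let $\mathcal L=\operatorname{span}\{q\otimes q:q\in Z\}$. By the claim,

$$\dim\mathcal L=\binom{n+4}2-(n+2)=r,\qquad \operatorname{dist}(q\otimes q,\mathcal L)\asymp|h(q)|. \tag{10}$$

Choose $q_1^*,\dots,q_r^*\in Z$ such that the matrices $q_u^*\otimes q_u^*$ form a basis of $\mathcal L$, with $q_1^*$ the image of the origin. Choose linearly independent probability vectors $c_1^*,\dots,c_r^*\in\mathbb R^r$ close to uniform. Let $Y=(Y_1,Y_2,Y_3)$ have distribution

$$P_Y=\frac1r\sum_uq_u^*\otimes q_u^*\otimes c_u^*.$$

Let $K^*$ be the conditional law of the index $u$ given $Y$. Its entries exceed $1/(2r)$ and its columns are independent, so it is regular.

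Put $\lambda=\min\{\beta,(1-\beta)/2\}$. Let $Y'$ be $Y_1$ or $Y_2$, chosen by a hidden fair coin. The label, which includes its type, is $Y'$ with probability $2\lambda$, $Y_3$ with probability $\lambda$, $Y$ with probability $\beta-\lambda$, and an erasure otherwise. Types of probability zero are omitted. Then

$$\mathcal F=\lambda\,[2I(Y';U)+I(Y_3;U)-I(Y;U)].$$

With $q_u=P_{Y'|u}$ and $c_u=P_{Y_3|u}$, expanding the entropies gives

$$E:=\mathcal F(K^*)-\mathcal F(K)=\lambda\sum_up(u)\,D_{KL}[P_{Y|u}\,\|\,q_u\otimes q_u\otimes c_u]. \tag{11}$$

Thus $K^*$ is a global maximizer.

*3) A lower bound on $E$.* Let $K$ be near $K^*$ and put $\gamma_u=p(u)c_u$. By (11) and Pinsker's inequality,

$$\sum_uq_u\otimes q_u\otimes\gamma_u=P_Y+O(\sqrt E). \tag{12}$$

Contract the third factor with the basis dual to $(\gamma_u)$. Since $P_Y\in\mathcal L\otimes\mathbb R^r$, (10) gives $h(q_u)=O(\sqrt E)$ for every $u$.

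For $u\ge2$, nonsingularity gives $q_u-q_u^*=O(\sqrt E)$. For the coordinates of $q_1$, we obtain

$$a,b=O(\sqrt E),\qquad x_{j+1}=x_j^2+O(\sqrt E),\qquad x_1^{2^n}=O(\sqrt E).$$

The matrices $q_u^*\otimes q_u^*$ are independent, so (12) also controls the $\gamma_u$. Together with (11), this gives

$$\|K-K^*\|^2=O(x_1^2+E).$$

Hence the Hessian of $E$ has a kernel of dimension at most one, and $E\ge c\|K-K^*\|^{2^{n+1}}$.

*4) A matching curve.* Let $q(\tau)$ have coordinates $x_j=\tau^{2^{j-1}}$ and $a=b=0$. By (10), $q(\tau)\otimes q(\tau)$ lies within $O(\tau^{2^n})$ of its projection $N_1$ onto $\mathcal L$. For $u\ge2$, put $N_u=q_u^*\otimes q_u^*$.

For small $\tau$, these matrices form a basis of $\mathcal L$. Hence $P_Y=\sum_uN_u\otimes\gamma_u(\tau)$, and all terms are positive by continuity. Taking the terms as the joint probabilities $p(\cdot,u)$ defines a mapping $K(\tau)$. It satisfies $\|K(\tau)-K^*\|\asymp|\tau|$, and (11) gives $E=O(\tau^{2^{n+1}})$.

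Thus the kernel is one-dimensional, (4) holds with $k=2^{n+1}$, and Lemma 2 applies.

## Appendix F: Proof of Theorem 3

*1) Flattening the objective.* Let $g_0(\ell)=\ell f_0(1/\ell)$. It agrees to second order at $1$ with

$$\bar g(\ell)=g_0(1)+g_0'(1)(\ell-1)+f_0''(1)(\ell\log\ell-\ell+1).$$

For small $\nu>0$, a cutoff gives a function $g_1$ that equals $\bar g$ for $|\ell-1|\le18\nu$, equals $g_0$ for $|\ell-1|\ge36\nu$, and satisfies $\|g_1-g_0\|_{C^2}=O(\nu)$. If $f_0=-\log$, then $g_1=g_0$.

We will construct $\theta\in C_c^\infty(-18,18)$, vanishing near $0$, and set

$$g(\ell)=g_1(\ell)+\kappa\,\theta((\ell-1)/\nu).$$

The constant $\kappa>0$ is chosen last, small enough for $g''>0$ and for the required closeness.

Put $w_u=3p(u)$ and $Z_{yu}=(L_{yu}-1)/\nu$. Since $A=\beta f_0''(1)I(Y;U)$, whenever all $|Z_{yu}|<18$ we have

$$\mathcal F=\text{const}-\frac{\beta\kappa}{24}E,\qquad E=\sum_{y,u}w_u\,\theta(Z_{yu}).$$

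*2) Coordinates.* Mappings correspond to pairs $(w,Z)$ such that $\sum_uw_u=3$, $Zw=0$, and every column of $Z$ sums to zero. We work near $w^*=(1,1,1)$ and

$$Z^*=\begin{pmatrix}R\\-R\end{pmatrix},\qquad R=\begin{pmatrix}3&-7&4\\6&5&-11\\-17&9&8\\1&-2&1\end{pmatrix}.$$

Since $R$ has rank two, this mapping is regular for small $\nu$.

Call an entry *pinned* if its value in $Z^*$ belongs to $\{\pm1,\pm4,\pm6,\pm9,-2,-3,-5,-8\}$. Let $v\in\mathbb R^{14}$ list the deviations of the pinned entries. Put $\rho_u=Z_{uu}-Z_{uu}^*$, $\phi=\rho_2$ and $x=7-Z_{52}$.

Suppose $v=0$. Rows 4 and 5 give $w=(1+x,1,1-x)$, and rows 4 and 8 sum to zero. For $u\le3$, the sum of rows $u$ and $u+4$ has entry $\rho_u$ in column $u$ and entry $0$ in column $u+2$, with columns indexed modulo 3. Its remaining entry is therefore $-w_u\rho_u/w_{u+1}$. The column sums now force all products $w_u\rho_u$ to be equal. Thus

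$$v=0\quad\Longrightarrow\quad w=(1+x,1,1-x),\quad\rho_u=\phi/w_u, \tag{13}$$

and every other entry is determined by its row. The same elimination applies to the linearized equations. Since the space of mappings has dimension 16, the functions $(\phi,x,v)$ are local coordinates. Restrict them so that all $|Z_{yu}-Z^*_{yu}|<1/4$.

*3) One gate.* Fix a nonnegative $\mu\in C_c^\infty(1,2)$ with $\mu(3/2)=40$. Let $\alpha$ and $\gamma$ vanish to the left of its support and solve

$$\alpha-\phi\alpha'=\mu,\qquad \phi^2\gamma''=\mu.$$

To the right of the support, $\alpha$ is linear and $\gamma$ is affine. For $\sigma=\pm1$ and small $\delta>0$, define

$$\Theta_1^\sigma=\frac\gamma{\delta^2}-\frac{\sigma\alpha}\delta,\qquad\Theta_2^\sigma=\mu-\frac{2\gamma}{\delta^2},\qquad\Theta_3^\sigma=\frac\gamma{\delta^2}+\frac{\sigma\alpha}\delta.$$

With $w$ as in (13) and $|x|\le3\delta$, put

$$H^\sigma(\phi,x)=\phi+\sum_uw_u\Theta_u^\sigma(\phi/w_u).$$

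The sum vanishes for $\phi\notin(1,2)$, because the linear and affine tails cancel exactly.

For any smooth $\psi$, the first two derivatives of $(1+x)\psi(\phi/(1+x))$ at $x=0$ are $\psi-\phi\psi'$ and $\phi^2\psi''$. Hence, as $\delta\to0$,

$$H^\sigma(\phi,\delta X)\to\phi+\mu(\phi)(X-\sigma)^2\quad\text{in }C^1([1,2]\times[-3,3]).$$

Wherever the $X$-derivative of this limit vanishes, its $\phi$-derivative equals $1$. For $|X|\ge2$, its $X$-derivative is zero or has the sign of $X$.

Define $\chi(x)=0$ for $|x|\le2\delta$, and

$$\chi(x)=\exp\big(-|\log(|x|-2\delta)|^{3/2}\big)\qquad(2\delta<|x|\le1/4).$$

This function is $C^\infty$ and has $x\chi'(x)\ge0$. Where it is positive,

$$\chi\exp\big((\log(1/\chi))^{2/3}\big)\le|\chi'|\le C\sqrt\chi. \tag{14}$$

By compactness, we can fix $\delta$ small enough that, on $[1,2]\times[-3\delta,3\delta]$,

$$H^\sigma\ge\tfrac12,\qquad|\partial_\phi H^\sigma|+|\partial_xH^\sigma+\Lambda\chi'|\ge c>0\quad\text{for all }\Lambda\ge0, \tag{15}$$

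$$H^\sigma(2,x)=2,\qquad H^\sigma(3/2,x)\ge10\quad\text{if }\sigma x\le\delta/2. \tag{16}$$

So $H^\sigma$ has a barrier at $\phi=3/2$, with an opening only on the side $\sigma$.

*4) Infinitely many gates.* For $j\ge1$, put $\phi_j=4^{-j}$ and $h_j=2^{-j^2}$. Define $b(\phi)=0$ for $\phi\le0$ and $b(\phi)=h_j\phi/\phi_j$ on $[\phi_j,2\phi_j]$. Between these intervals, interpolate $b(\phi)/\phi$ monotonically by rescaled copies of a fixed smooth step function. Since $h_j/\phi_j$ decreases with $j$, we have $b'\ge b/\phi>0$ for $\phi>0$. Set

$$\theta_u(\rho)=\mathbf 1_{\{u=2\}}\,b(\rho)+\sum_{j\ge1}h_j\,\Theta_u^{(-1)^j}(\rho/\phi_j).$$

For $\rho=O(\phi_j)$, only terms with index at least $j-O(1)$ contribute. Each fixed derivative of $\theta_u$ is then at most $2^{-j^2+O(j)}$ in absolute value. Hence $\theta_u$ is $C^\infty$, including at $0$.

Define $\theta$ within distance $1/4$ of each entry value $z^*$ of $Z^*$ as follows:

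- $\theta(z)=(z-z^*)^2$ at pinned values;
- $\theta(z)=\theta_u(z-z^*)$ at $z^*=Z^*_{uu}$;
- $\theta(z)=\chi(7-z)$ at $z^*=7$;
- $\theta(z)=0$ at the remaining values.

These prescriptions do not conflict, and they extend to a function $\theta$ of the required kind. If $u(i)$ is the column of the $i$-th pinned entry, then $E=E_1+E_2$, where

$$E_1=\sum_iw_{u(i)}v_i^2+w_2\chi(x)\asymp|v|^2+\chi(x),\qquad E_2=\sum_uw_u\theta_u(\rho_u).$$

Let $H(\phi,x)$ be the value of $E_2$ at $v=0$. By (13), it equals $h_jH^{(-1)^j}(\phi/\phi_j,x)$ for $\phi\in[\phi_j,2\phi_j]$, and it equals $b(\phi)$ between these intervals.

*5) Estimates.* Consider the region $0<\phi<\bar\phi$, $|x|<3\delta$, $|v|<\phi^2$, with $\bar\phi$ small. At a given point, choose $j$ with $\phi_{j+1}<\phi\le\phi_j$ and write $h=h_j$. Let $O^*(\cdot)$ hide factors $2^{O(j)}$.

The function $E_2$ and its first two derivatives are $O^*(h)$. By (15) and the definition of $b$,

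$$H\ge2^{-O(j)}h,\qquad|\partial_\phi H|+|\partial_xH+\Lambda\chi'|\ge2^{-O(j)}h\quad(\Lambda\ge0). \tag{17}$$

Also $|E_2-H|=O^*(h)|v|\le\sqrt h\,|v|^2+O^*(h^{3/2})$. Therefore, uniformly as $\phi\to0$,

$$E=(1+o(1))(E_1+H). \tag{18}$$

Let $\mathcal R$ be the part of this region where $E<\min\{2H,e_0\}$. It is open, and it contains $(\phi,0,0)$ for small $\phi>0$. By (18), as $e_0\to0$ it lies in arbitrarily small neighborhoods of the segment $\{\phi=0,\ v=0,\ |x|\le2\delta\}$. This segment consists of regular stationary points. For small $e_0$, Lemma 1 therefore applies uniformly on $\mathcal R$.

On $\mathcal R$ we have $|v|^2+\chi=O^*(h)$, and

$$\partial_{v_i}E=2w_{u(i)}v_i+O^*(h),\qquad\partial_xE=w_2\chi'+O^*(h),\qquad\partial_\phi E=O^*(h). \tag{19}$$

*6) The set $\mathcal R$ is forward invariant.* By (3), (14) and (19), a step from $\mathcal R$ has length $O^*(\sqrt h)=o(\phi^2)$. Since also $|v|=O^*(\sqrt h)$, the next point lies in the region of step 5. Moreover $E^+\le E$ and $H^+=(1+o(1))H$. It remains to show that $E^+<2H^+$.

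This is immediate if $E\le\frac32H$. Otherwise, (18) gives $|v|^2+\chi\asymp H$. By (14) and (19), we then have $\|\nabla E\|\ge2^{cj^{4/3}}h$ for some $c>0$. The step decreases $E$ by at least a constant times $\|\nabla E\|^2$. It changes $H$ by only $O^*(h)\|\nabla E\|=o(\|\nabla E\|^2)$. Hence $E-2H$ decreases, as required.

*7) Oscillation.* There is no stationary point with $\phi>0$ in the closure of $\mathcal R$. At such a point, (19) would give $v=O^*(h)$. Since $w_2=1$ on $\{v=0\}$, we would get

$$\partial_\phi E=\partial_\phi H+O^*(h^2),\qquad\partial_xE=\partial_xH+w_2\chi'+O^*(h^2),$$

and these cannot both vanish by (17).

Now start anywhere in $\mathcal R$. By (3), $\nabla E(K_t)\to0$, so $\phi(K_t)\to0$. The relative changes of $\phi$ tend to zero. Thus, for every large $j$, there are times $t<t'$ at which $\phi/\phi_j$ equals $2+o(1)$ and $3/2+o(1)$, respectively. By (18), the monotonicity of $E$, and (16),

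$$(1-o(1))H(K_{t'})\le E(K_{t'})\le E(K_t)<2H(K_t)=(4+o(1))h_j.$$

The barrier in (16) now forces $(-1)^jx(K_{t'})>\delta/2$. So $x(K_t)$ does not converge.

Finally, $x$ is a nonconstant affine function of $P_{Y|U}(5|2)$, and hence of an entry of the decoder. Neither $Q_t$ nor $K_t$ converges.

## Appendix G: Proof of Proposition 2

Take $g_1$ and $\nu$ from Appendix F. Let $Y$ be a uniform sign, with the same erasure channel to $S$. Choose disjoint nondegenerate closed intervals $I_j\subset(\nu,2\nu)$ decreasing to $\nu$. Choose a small $C^\infty$ function $\vartheta\ge0$ whose zero set in $[0,2\nu]$ is $[0,\nu]\cup\bigcup_jI_j$. Let $\psi_j$ be bump functions with disjoint supports in $(\nu,2\nu)$, with values in $[0,1]$, and equal to $1$ on $I_j$.

On $[0,2\nu]$, define $\theta$ by $\theta(0)=0$ and $\theta'=\vartheta+\sum_j\kappa_j\psi_j$, and cut it off smoothly before $3\nu$. For all sufficiently small $\kappa_j>0$, the function $g(\ell)=g_1(\ell)+\theta(|\ell-1|)$ defines a smooth $f$ with the required closeness.

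Consider the symmetric mappings $K(u|y)=(1+uyz)/2$, with $u,y\in\{\pm1\}$ and $z$ near $\nu$. On this line, $\mathcal F=\text{const}-\beta\theta(z)$, and $z=\nu$ is a regular stationary point. By uniqueness and symmetry the update preserves the line. With $\Phi$ as in Appendix D, it satisfies

$$\Phi'(z^+)+\theta'(z^+)/f_0''(1)=\Phi'(z).$$

The inverse map $z^+\mapsto z$ is increasing, and $0<z-z^+\le\theta'(z^+)/f_0''(1)$ for $z^+>\nu$.

Start at $z_0>\nu$ close to $\nu$. Then $z_t\downarrow\nu$. For large $j$, passing below $I_j$ takes at least $f_0''(1)|I_j|/\kappa_j$ steps. Until then, the objective gap is at least

$$e_j=\beta\int_\nu^{\min I_j}\vartheta>0,$$

and $e_j$ does not depend on the constants $\kappa_i$.

Choose increasing times $T_j$ with $r_t\le e_{j+1}$ for all $t\ge T_j$. Choose each $\kappa_j$ so small that passing $I_j$ takes more than $T_j$ steps. For large $j$ and $T_j\le t\le T_{j+1}$, the gap is then at least $e_{j+1}\ge r_t$.
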